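# Overcounting of trend changes by Epanechnikov local linear smoothing: unbounded at one bandwidth, at most twofold on average

Claude

*Autonomous unpublished manuscript*

**Abstract**

A SiZer map for a failure rate can be summarized by counting the colour changes at each bandwidth. We ask how far this count can exceed the true number $k$ of trend changes when every colour correctly reports the sign of the smoothed slope. For local linear smoothing with the Epanechnikov, biweight or triweight kernel and any exposure, the count averaged uniformly over the bandwidths in $(0,H)$ is at most $2k$. No bounded, nonnegative, symmetric kernel with compact support achieves a factor below two, even for Poisson processes. The averaging cannot be omitted: with the Epanechnikov kernel, a smooth Poisson rate with two trend changes can produce infinitely many at a prescribed bandwidth. For this kernel, a fixed bandwidth of at most half the observation period, and Poisson rates between fixed positive bounds with at most $k\ge2$ trend changes, the worst-case number of significant changes from $n$ systems has exact order $n^{1/6}$.

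*Keywords:* ROCOF; SiZer; Local linear smoothing; Sign changes; Lower bounds.
*2020 MSC:* 62G05, 62N05, 26A48

## Nomenclature

| | |
|---|---|
| ROCOF | Rate of occurrence of failures |
| NHPP | Nonhomogeneous Poisson process |
| $\alpha$, $\Gamma$ | Failure rate and exposure measure |
| $D_h(t)$ | Smoothed slope at time $t$ and bandwidth $h$ |
| $S(h)$ | Number of sign changes of $D_h$ |
| $\widehat S(h)$ | Number of significant changes displayed at bandwidth $h$ |
| $x_+$ | $\max(x,0)$ |

## 1. INTRODUCTION

Maintenance decisions for a repairable system depend on whether failures are becoming more or less frequent. A monotone rate of occurrence of failures (ROCOF), a bathtub and a cyclic rate call for different models and different policies. The number of trend changes of the rate is therefore a natural object of inference.

Gámiz *et al.*[1] study this number in the multiplicative intensity model of Aalen[2]. They combine the local linear method of Nielsen and Tanggaard[3] with the SiZer map of Chaudhuri and Marron[4], which colours each time and bandwidth according to the significant sign of the estimated slope. Their theory is pointwise and concerns compactly supported kernels. Their simulations use the Epanechnikov kernel and compare the number of colour changes in each row of the map with the true number of trend changes. However, the confidence intervals refer to a smoothed slope. Even a map with no sampling error could overcount, if smoothing itself creates trend changes.

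Convolution with a Gaussian kernel creates none, a fact used by Silverman[5] and Chaudhuri and Marron[6]. Schoenberg[7] characterized the convolution kernels with this property, and no compactly supported density is among them. Hirschman[8] proved that no smooth compactly supported density has, for every $k$, a $k$th derivative with exactly $k$ sign changes. The closest statistical work is that of Hall *et al.*[9], who show that the number of modes of a density estimate can increase with the bandwidth for the Epanechnikov, biweight and triweight kernels.

Positive results for unequally weighted data include those of Pinelis[10] on preservation of monotonicity and of Karp *et al.*[11] on preservation of unimodality. Riedel[12] studies false change points caused by noise. We know of no earlier bound on the number of changes that local linear smoothing with these compactly supported kernels creates from a general rate with $k$ trend changes.

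The purpose of this paper is to give such a bound and to show that it is optimal. For the kernels proportional to $(1-u^2)_+^d$, $d=1,2,\ldots$, and every exposure, the number of sign changes of the smoothed slope averages at most $2k$ over the bandwidths in $(0,H)$. No bounded symmetric probability kernel with compact support has a smaller constant. The proof of this lower bound strengthens Hirschman's conclusion from "more than $k$ sign changes for some $k$" to "at least $(2-o(1))k$". At a single bandwidth, no bound in terms of $k$ exists for the Epanechnikov kernel once $k\ge2$.

Section 2 defines the counts. Section 3 gives the upper and lower bounds for the average and their consequences for inference. Section 4 treats a single bandwidth, and Section 5 concludes. The proofs are in the appendices.

## 2. LOCAL LINEAR SLOPES AND THE COUNT OF TREND CHANGES

### 2.1. Model and estimator

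Let $N$ be a counting process on $[0,T]$ with intensity $\alpha(s)Y(s)$, and write $\Gamma(ds)=Y(s)\,ds$ for the exposure. *Constant exposure* means that $Y$ is a positive constant, so that $N$ is an NHPP. We use the following conditions.

**C1.** The kernel $K$ is a bounded symmetric probability density that vanishes outside $[-1,1]$.

**C2.** The rate $\alpha$ is continuous and has *at most $k$ trend changes*: $[0,T]$ can be cut into $k+1$ intervals on each of which $\alpha$ is monotone.

**C3.** $\Gamma$ is a finite nonzero measure on $[0,T]$. Atoms are allowed.

Put $K_h=K(\cdot/h)/h$ and $a_j(t)=\int(s-t)^jK_h(s-t)\,\Gamma(ds)$, and define

$$
W_h(t,s)=\frac{a_0(t)(s-t)-a_1(t)}{a_0(t)a_2(t)-a_1(t)^2}\,K_h(s-t),
$$

with $W_h=0$ if the denominator vanishes. The slope estimator of Gámiz *et al.*[1], and the continuous-time form of their variance estimator, are

$$
\widehat\alpha_h'(t)=\int_0^T W_h(t,s)\,dN(s),\qquad \widehat V_h(t)=\int_0^T W_h(t,s)^2\,dN(s). \tag{1}
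$$

Replacing $N$ by its compensator gives the *smoothed slope*

$$
D_h(t)=\int W_h(t,s)\,\alpha(s)\,\Gamma(ds). \tag{2}
$$

For deterministic exposure, $D_h(t)$ is the expectation of $\widehat\alpha'_h(t)$. For random exposure, our upper bounds on $D_h$ hold path by path.

### 2.2. The smoothed count and the displayed count

The number of sign changes of a function $f$ is the supremum of the integers $J$ for which there are $t_0<\cdots<t_J$ with $f(t_{i-1})f(t_i)<0$ for every $i$. Let $S(h)$ be this number for $D_h$ on $[0,T]$.

Given a critical value $q>0$, the pixel $(t,h)$ receives the colour $\operatorname{sgn}\widehat\alpha'_h(t)$ if $|\widehat\alpha'_h(t)|>q\widehat V_h(t)^{1/2}$, and the colour $0$ otherwise. Let $\widehat S(h)$ be the number of sign changes of the colour as $t$ runs through $[0,T]$.

Call a set of pixels *correct* if each nonzero colour in it agrees with the sign of $D_h(t)$. This holds whenever the confidence intervals cover $D_h(t)$. In a correct row, $\widehat S(h)\le S(h)$.

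Conversely, fix $\alpha$, $h$ and $q$, and let $Y\equiv n\to\infty$. At each $t$ we have $\widehat\alpha_h'(t)\to D_h(t)$ and $\widehat V_h(t)\to0$ in probability. Hence $\Pr\{\widehat S(h)\ge J\}\to1$ for every finite $J\le S(h)$. Sign changes created by smoothing are thus eventually declared significant.

## 3. AVERAGING OVER THE SMOOTHING PARAMETER

### 3.1. An upper bound for arbitrary exposure

The cases $d=1,2,3$ of the following theorem are the Epanechnikov, biweight and triweight kernels.

**Theorem 1.** *Assume C2 and C3, and let $K(u)$ be proportional to $(1-u^2)_+^d$ for an integer $d\ge1$.*

*(i) Along any line on which $t-h$ or $t+h$ is constant, $D_h(t)$ has at most $k$ sign changes.*

*(ii) For every $H>0$,*

$$
\frac1H\int_0^H S(h)\,dh\le 2k. \tag{3}
$$

*(iii) If $k\le1$, then $S(h)\le k$ for every $h>0$.*

The proof describes a window by its endpoints $l=t-h$ and $r=t+h$. The kernel then factorizes as $(r-s)^d(s-l)^d$, and moving one endpoint at a time creates no sign changes. A step along a row moves both endpoints, and each contributes at most $k$ to the average.

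### 3.2. A matching lower bound for every compactly supported kernel

One might hope to reduce the factor in (3) with a smoother kernel, or with a compactly supported approximation to the Gaussian. This is impossible.

**Theorem 2.** *Assume C1 and constant exposure, and let $0<\eta<2$. There is $k_0=k_0(K,\eta)$ with the following property. For all $k\ge k_0$ and $0<h_0<H<T/4$, there is a positive, twice continuously differentiable rate with exactly $k$ trend changes for which*

$$
S(h)\ge(2-\eta)k\qquad\text{for every }h\in[h_0,H]. \tag{4}
$$

Letting $\eta$ and $h_0$ tend to zero shows that no kernel satisfying C1 obeys (3) with a constant below two. The kernels of Theorem 1 are therefore optimal in this class. The extra changes in (4) persist over the whole range of bandwidths, and they occur in windows that lie inside $[0,T]$. They cannot be removed by comparing these rows or by discarding the boundary region.

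### 3.3. Consequences for inference and for aggregated data

Take a kernel as in Theorem 1. If the whole map is correct with probability at least $1-p$, then with at least that probability

$$
k\ \ge\ \frac1{2H}\int_0^H\widehat S(h)\,dh,
$$

and $k$ is also at least the number of colour changes on every diagonal $t\pm h=\text{constant}$. Rows that are not displayed count as zero. Dümbgen and Walther[13] obtain lower confidence bounds for the number of modes from disjoint intervals of increase and decrease. The bounds here also use overlapping and nested windows.

Suppose instead that each row separately is correct with probability at least $1-p$. If $h$ is drawn uniformly from $(0,H)$, independently of the data, Markov's inequality gives

$$
\Pr\{\widehat S(h)\ge J\}\le p+2k/J.
$$

For a logarithmic bandwidth axis, integration by parts in (3) gives

$$
\int_{h_0}^H S(h)\,\frac{dh}{h}\le2k\{1+\log(H/h_0)\}.
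$$

Theorem 1 also covers aggregated NHPP counts, as in Section 2.3 of Gámiz *et al.*[1] There the expected slope comes from a local linear fit to the bin averages of $\alpha$. These averages are values of $\alpha$ at an increasing sequence of points, so their linear interpolant has at most $k$ trend changes. Apply the theorem to this interpolant, with $\Gamma$ the counting measure on the grid.

## 4. THE COUNT AT A SINGLE BANDWIDTH

### 4.1. Two trend changes can produce infinitely many

By Theorem 1(iii), Epanechnikov smoothing never overcounts a monotone, unimodal or bathtub rate. For the next shape there is no bound at all.

**Theorem 3.** *Assume constant exposure.*

*(i) For the Epanechnikov kernel and any $0<h\le T/2$, there is a positive, infinitely differentiable rate with exactly two trend changes for which $S(h)=\infty$.*

*(ii) Every kernel satisfying C1 has an integer $k_K$ with the following property. For all $0<h<T/2$ and all $J$, there is a positive, infinitely differentiable rate with at most $k_K$ trend changes such that $D_h$ has at least $J$ sign changes in $[h,T-h]$. For the Epanechnikov kernel one can take $k_K=3$.*

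Part (i) uses windows that meet the start of the observation period, while part (ii) uses interior windows only. In particular, the integral in (3) cannot be replaced by an average over a fixed finite grid that contains a bandwidth $h\le T/2$.

### 4.2. The growth of the displayed count

**Theorem 4.** *Take the Epanechnikov kernel and $Y\equiv n$. Fix $0<h\le T/2$, $q>0$, $k\ge2$ and $A>1$. Let $\mathcal A$ be the set of rates that satisfy C2 and $A^{-1}\le\alpha\le A$.*

*(i) There is a constant $C$ such that $\sup_{\alpha\in\mathcal A}\Pr_\alpha\{\widehat S(h)>Cn^{1/6}\}\to0$.*

*(ii) For every $\varepsilon>0$ there are $c>0$ and infinitely differentiable rates $\alpha_n\in\mathcal A$, each with exactly two trend changes, such that*

$$
\liminf_{n\to\infty}\Pr\nolimits_{\alpha_n}\{\widehat S(h)\ge cn^{1/6}\}\ge1-\varepsilon .
$$

## 5. CONCLUDING REMARKS

Better critical values cannot turn the row count of the Epanechnikov map into a lower confidence bound for the number of trend changes, as long as the map remains consistent for the sign of the smoothed slope. A correct map does give lower bounds when it is read along diagonals, or when its row counts are averaged and halved. Among kernels satisfying C1, the divisor two cannot be reduced.

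These are worst-case statements at fixed bandwidths. They do not conflict with the pointwise asymptotic normality in Gámiz *et al.*[1], where $h\to0$. The examples use features much finer than the bandwidth, so large samples are needed to display them. The confidence statements of Section 3.3 assume the stated coverage, which we have not verified for any particular calibration. We have also not determined which other compactly supported kernels satisfy (3), or the exact worst-case average for a given $k\ge2$.

## REFERENCES

1. Gámiz ML, López-Montoya AJ, Martínez-Miranda MD, Raya-Miranda R. Data visualization for reliability analysis of repairable systems. *Qual Reliab Engng Int*. 2019;35:99–115.
2. Aalen OO. Nonparametric inference for a family of counting processes. *Ann Stat*. 1978;6:701–726.
3. Nielsen JP, Tanggaard C. Boundary and bias correction in kernel hazard estimation. *Scand J Stat*. 2001;28:675–698.
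4. Chaudhuri P, Marron JS. SiZer for exploration of structures in curves. *J Am Stat Assoc*. 1999;94:807–823.
5. Silverman BW. Using kernel density estimates to investigate multimodality. *J R Stat Soc B*. 1981;43:97–99.
6. Chaudhuri P, Marron JS. Scale space view of curve estimation. *Ann Stat*. 2000;28:408–428.
7. Schoenberg IJ. On Pólya frequency functions II. Variation-diminishing integral operators of the convolution type. *Acta Sci Math (Szeged)*. 1950;12:97–106.
8. Hirschman II. Proof of a conjecture of I. J. Schoenberg. *Proc Am Math Soc*. 1950;1:63–65.
9. Hall P, Minnotte MC, Zhang C. Bump hunting with non-Gaussian kernels. *Ann Stat*. 2004;32:2124–2141.
10. Pinelis I. Monotonicity preservation properties of kernel regression estimators. *Stat Probab Lett*. 2021;177:109157.
11. Karp D, Vishnyakova A, Zhang Y. Unimodality preservation by ratios of functional series and integral transforms. arXiv:2408.01755.
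12. Riedel KS. Piecewise convex function estimation and model selection. arXiv:1803.03903.
13. Dümbgen L, Walther G. Multiscale inference about a density. *Ann Stat*. 2008;36:1758–1785.
14. Pinelis I. L'Hospital type rules for oscillation, with applications. *J Inequal Pure Appl Math*. 2001;2(3):Article 33.
15. Kwong MK. On Hopital-style rules for monotonicity and oscillation. arXiv:1502.07805.
16. Santaló LA. *Integral Geometry and Geometric Probability*. Reading: Addison-Wesley; 1976.
17. Pólya G, Wiener N. On the oscillation of the derivatives of a periodic function. *Trans Am Math Soc*. 1942;52:249–256.

## Appendix A. PROOF OF THEOREM 1

For $l<r$ let $w(ds)=(r-s)_+^d(s-l)_+^d\,\Gamma(ds)$ and

$$
\begin{aligned}
C(l,r)&=\int w(ds)\int s\,\alpha(s)\,w(ds)-\int s\,w(ds)\int\alpha(s)\,w(ds)\\
&=\frac12\iint(s-u)\{\alpha(s)-\alpha(u)\}\,w(ds)\,w(du).
\end{aligned}\tag{A.1}
$$

By (2), $D_h(t)$ has the sign of $C(t-h,t+h)$. The function $C$ is continuous, so $S$ is lower semicontinuous and hence measurable.

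Steps 1–3 treat the *regular case*, in which $\Gamma$ has a positive continuous density $\gamma$ on the whole line, and $\alpha$ is continuously differentiable on the whole line with $\alpha'$ having at most $k$ zeros. Let $z(l,r)$ be the number of these zeros in $(l,r)$.

**Step 1: moving one endpoint.** This step iterates an argument of l'Hôpital type; see Pinelis[14] and Kwong[15]. Fix $l$. For $r>l$ and $j\ge0$ set

$$
B_j(r)=\int_l^r\frac{(r-s)^j}{j!}(s-l)^d\gamma(s)\,ds,
$$

and define $A_j$ in the same way with $\alpha\gamma$ in place of $\gamma$. Put $B_{-1}(r)=(r-l)^d\gamma(r)$, $A_{-1}=\alpha B_{-1}$ and $m_j=A_j/B_j$, so that $m_{-1}=\alpha$.

For $j\ge0$ we have $A_j'=A_{j-1}$ and $B_j'=B_{j-1}$. The function $R_j=m_{j-1}B_j-A_j$ therefore satisfies

$$
m_j'=\frac{B_{j-1}}{B_j^2}R_j,\qquad R_j'=B_j\,m_{j-1}',\qquad R_j(l+)=0.
$$

The last equality holds because $m_{j-1}$ is bounded near $l$. By Rolle's theorem, $m_j'$ has no more zeros in $(l,r]$ than $m_{j-1}'$ has in $(l,r)$.

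Writing $s=r-(r-s)$ in (A.1) gives

$$
C(l,\cdot)=d!\,(d+1)!\,(A_dB_{d+1}-A_{d+1}B_d)=d!\,(d+1)!\,B_{d+1}^2\,m_{d+1}'.
$$

Induction on $j$, and reflection of the time axis, now yield

$$
\begin{gathered}
C(l,\cdot)\text{ has at most }z(l,r)\text{ zeros in }(l,r],\\
C(\cdot,r)\text{ has at most }z(l,r)\text{ zeros in }[l,r).
\end{gathered}\tag{A.2}
$$

This proves (i) in the regular case.

**Step 2: averaging.** The idea is that of Crofton's formula[16]: crossings in two directions control the average number of crossings in a third. Let $\sigma=\operatorname{sgn}C$ and $\delta>0$. Then

$$
\begin{aligned}
|\sigma(l+\delta,r+\delta)-\sigma(l,r)|\le{}&|\sigma(l,r+\delta)-\sigma(l,r)|\\
&+|\sigma(l+\delta,r+\delta)-\sigma(l,r+\delta)|.
\end{aligned}\tag{A.3}
$$

We integrate over the strip $0<r-l<2H$. The first term on the right is at most 2, and it vanishes unless $C(l,\cdot)$ has a zero in $[r,r+\delta]$. By (A.2), its integral is at most

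$$
2\delta\int_{\mathbb R}z(l,l+2H+\delta)\,dl\le2\delta k(2H+\delta).
$$

The second term has the same bound, by integrating first in $l$.

Write $\sigma_h(t)=\sigma(t-h,t+h)$. Since $dl\,dr=2\,dt\,dh$, we obtain

$$
\int_0^H\frac1{2\delta}\int_{\mathbb R}|\sigma_h(t+\delta)-\sigma_h(t)|\,dt\,dh\le k(2H+\delta). \tag{A.4}
$$

Suppose that $\sigma_h$ takes alternating nonzero values at $t_0<\cdots<t_J$. It is constant near each $t_i$, so for small $\delta$

$$
\int_{t_{i-1}}^{t_i}\{\sigma_h(t+\delta)-\sigma_h(t)\}\,dt=\int_{t_i}^{t_i+\delta}\sigma_h-\int_{t_{i-1}}^{t_{i-1}+\delta}\sigma_h=\pm2\delta .
$$

Thus the integrand of the $h$-integral in (A.4) has lower limit at least $S(h)$ as $\delta\to0$. Fatou's lemma gives (ii).

**Step 3: at most one trend change.** If $\alpha$ is monotone, (A.1) shows that $C$ does not change sign. Otherwise, replacing $\alpha$ by $-\alpha$ if needed, assume that $\alpha'<0$ before a point $x$ and $\alpha'>0$ after it. By (A.1), $C(l,r)<0$ when $r\le x$, and $C(l,r)>0$ when $l\ge x$.

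Let $C(l,r)>0$ and $\delta>0$. Then $C(l,r+\delta)>0$. This is clear if $l\ge x$. If $l<x$, the function $C(l,\cdot)$ starts negative, so its only zero precedes $r$.

Next, $C(\cdot,r+\delta)$ is positive at $l$ and near $r+\delta$, because $r>x$. It has at most one zero, so it is nonnegative in between. Hence $C(l+\delta,r+\delta)\ge0$. In a row, a positive value is therefore never followed by a negative one, which proves (iii).

**Step 4: the general case.** Let $\Gamma_\nu$ be the convolution of $\Gamma$ with the normal density of variance $1/\nu$. Extend $\alpha$ by constants outside $[0,T]$.

There are continuously differentiable functions $\alpha_\nu\to\alpha$, uniformly, whose derivatives vanish only at the cut points in C2. To construct them, take a fine linear interpolant of $\alpha$ whose nodes include the cut points. Approximate its derivative in $L^1(\mathbb R)$ by a continuous function with the corresponding strict sign between cut points, and integrate.

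The pairs $(\alpha_\nu,\Gamma_\nu)$ are regular. The integrands in (A.1) are continuous and compactly supported, so $C_\nu\to C$ pointwise. Any finite pattern of strict signs of $C$ is then shared by $C_\nu$ for large $\nu$. This gives (i), (iii) and $S(h)\le\liminf_\nu S_\nu(h)$. A second application of Fatou's lemma gives (ii). ∎

## Appendix B. PROOF OF THEOREM 2

The following lemma says that a density has very little mass near an end of its support unless its $k$th derivative has nearly $k$ sign changes on that side. The principle that few sign changes of high derivatives force analytic behaviour goes back to Pólya and Wiener[17].

**Lemma.** *Let $g$ be a $k$ times continuously differentiable probability density on $\mathbb R$ that vanishes outside $[0,1]$. Let $0<z_1<\cdots<z_J<1$, with $J\le2k$, be such that $g^{(k)}(u)\prod_{i=1}^J(u-z_i)$ does not change sign. If exactly $m<k$ of these points are smaller than $1/2$, then*

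$$
\int_0^\xi g(u)\,du\le k\,128^k\,\xi^{k-m}\qquad\text{for }0<\xi\le1/8. \tag{B.1}
$$

*Proof.* Let $Q(u)=\prod_{i>m}(u-z_i)$, and let $\Pi_j(u)=Q(u)\prod_{i\le j}(u-z_i)$ for $0\le j\le m$. Each $\Pi_j$ is monic of degree at most $2k$, with all roots in $[0,1]$. Hence $|\Pi_j^{(k)}|\le k!\binom{2k}{k}\le k!\,4^k$ on $[0,1]$.

Integration by parts gives the first bound below. The second follows from it because $g^{(k)}\Pi_m$ has constant sign:

$$
\left|\int g^{(k)}\Pi_j\right|\le k!\,4^k\quad(0\le j\le m),\qquad \int\left|g^{(k)}\Pi_m\right|\le k!\,4^k. \tag{B.2}
$$

Define $\psi(u)=(\xi-u)^k/Q(u)$ on $[0,\xi]$ and $\psi=0$ on $[\xi,1]$. This function has $k-1\ge m$ continuous derivatives. For $u\in[0,\xi]$ and complex $\zeta$ with $|\zeta-u|\le\xi$, we have $|\xi-\zeta|\le2\xi$, and $|\zeta-z_i|\ge1/4$ for $i>m$. Cauchy's estimates therefore give

$$
\frac{|\psi^{(j)}(u)|}{j!}\le(2\xi)^k4^{2k}\xi^{-j}\le B:=32^k\xi^{k-m}\qquad(0\le j\le m,\ 0\le u\le1).
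$$

Apply Newton's interpolation formula to $\psi$ at $z_1,\ldots,z_m$ and multiply by $Q$. On $[0,1]$ this gives

$$
(\xi-u)_+^k=\sum_{j<m}c_j\Pi_j(u)+R(u)\Pi_m(u),
$$

where $c_j$ and $R(u)$ are divided differences of $\psi$ of order at most $m$, and so are bounded by $B$. Integrate against $g^{(k)}$. The left side gives $k!\int_0^\xi g$. By (B.2), the right side is at most $(m+1)B\,k!\,4^k$. Since $m+1\le k$, this proves (B.1). ∎

We turn to the theorem. Let $\mu_2=\int u^2K(u)\,du$ and $L(u)=\mu_2^{-1}\int_u^\infty vK(v)\,dv$. Then $L$ is a continuous symmetric probability density, positive exactly on some interval $(-b,b)$ with $0<b\le1$. For constant exposure and $h\le t\le T-h$ we have $a_1(t)=0$, and integration by parts gives

$$
D_h(t)=\frac1{h\mu_2}\int uK(u)\,\alpha(t+hu)\,du=\int L(u)\,\alpha'(t+hu)\,du. \tag{B.3}
$$

Choose $\xi\in(0,1/8]$ with $128\,\xi^{\eta/2}\le1/2$, and put $\pi_0=\int_{-b}^{-b+\xi b}L>0$. Choose $k_0\ge1$ so that $k2^{-k}<\pi_0$ for all $k\ge k_0$.

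For such a $k$, let $\beta$ be the probability density proportional to $(1-y^2)_+^{k+2}$. On $[-1,1]$, the derivative $\beta^{(k)}$ is $(1-y^2)^2$ times a polynomial of degree $k$. By Rolle's theorem this polynomial has $k$ simple zeros in $(-1,1)$. Choose $\delta>0$ with $2H+\delta\le T/2$ and $2\delta\le\xi bh_0$, and set

$$
\alpha(s)=1+\kappa\,\beta^{(k-1)}\!\left(\frac{s-T/2}{\delta}\right).
$$

For small $\kappa>0$ this rate is positive and twice continuously differentiable, with exactly $k$ trend changes.

Fix $h\in[h_0,H]$, and put $\theta=\delta/h$ and $\beta_\theta=\beta(\cdot/\theta)/\theta$. For $|v|\le b+\theta$, formula (B.3) applies at $t=T/2+hv$. It shows that $D_h(t)$ is a positive constant times $(L*\beta_\theta)^{(k)}(v)$.

The density $L*\beta_\theta$ is symmetric, with support $[-b-\theta,b+\theta]$. Rescale it to a density $g$ on $[0,1]$. Since $2\theta\le\xi b$,

$$
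\int_0^\xi g\ \ge\int_{-b}^{-b+2\xi b-2\theta}L\ \ge\ \pi_0 .
$$

Suppose that $S(h)<(2-\eta)k$. Then $g^{(k)}$ has $J<(2-\eta)k$ sign changes, and we can choose $J$ separating points as in the lemma. One of the two open halves of $[0,1]$ contains $m\le J/2$ of them. By the symmetry of $g$, we may take it to be the left half. As $k-m>\eta k/2$, the lemma gives

$$
\pi_0\le k\,128^k\xi^{\eta k/2}\le k2^{-k},
$$

contrary to the choice of $k_0$. ∎

## Appendix C. PROOF OF THEOREM 3

Rescale time so that $h=1$. In each part we first construct a nonconstant rate whose smoothed slope vanishes on an interval. We then add ripples too small to create new trend changes in the rate.

### C.1. Part (i)

**Step 1: the slope near the boundary.** Let $0\le t\le1$, $r=t+1$ and $x=r-s$. The kernel weight is proportional to $x(2-x)$ on $0\le x\le r$. Put

$$
\rho=\frac{8-3r}{3-r},\qquad \bar x=\frac{r\rho}{4}.
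$$

Using $3r+3\rho=r\rho+8$, one checks that

$$
\int_0^x(\bar x-y)\,y(2-y)\,dy=\tfrac14x^2(r-x)(\rho-x).
$$

This vanishes at $x=r$, so $\bar x$ is the weighted mean of $x$. Let $v(r)=\int_0^r(x-\bar x)^2x(2-x)\,dx>0$. Integration by parts gives

$$
v(r)D_1(t)=\int_0^r(\bar x-x)\,x(2-x)\,\alpha(r-x)\,dx=\frac14\int_0^r(r-s)^2(\rho-r+s)\,s\,\alpha'(s)\,ds.
$$

Define

$$
g(s)=s\,\alpha'(s),\qquad G(r)=\int_0^r(r-s)^3g(s)\,ds,\qquad G_0(r)=c_0\,e^r(8-3r)^{-1/3},
$$

where $c_0>0$ is chosen so that $G_0(3/2)=98$. All derivatives of $G_0$ are positive on $[0,2]$, and $G_0'/G_0=3/\rho$. Consequently

$$
D_1(t)=\frac{\rho\,G'(r)/3-G(r)}{4v(r)}=\frac{\rho\,G_0(r)}{12\,v(r)}\left(\frac{G}{G_0}\right)'(r). \tag{C.1}
$$

**Step 2: a rate with vanishing smoothed slope.** Direct differentiation gives

$$
\left(G_0'''/6,\ G_0''/6,\ G_0'/3,\ G_0\right)(3/2)=(57,31,42,98).
$$

Thus $G=G_0$ on $[3/2,2]$ provided that $g=G_0^{(4)}/6$ there and

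$$
\left(\int_0^{3/2}(3/2-s)^j\,g(s)\,ds\right)_{j=0}^{3}=(57,31,42,98). \tag{C.2}
$$

Let $\lambda$ be the linear functional on cubic polynomials that takes these four values at $1,x,x^2,x^3$. Then

$$
\lambda\{(x-1)(x-\tfrac43)\}=\tfrac{137}{3},\qquad \lambda\{x(x-1)(x-\tfrac43)\}=\tfrac{124}{3}.
$$

So $\lambda$ annihilates the cubic with roots $(x_1,x_2,x_3)=(124/137,\,1,\,4/3)$, all of which lie in $(0,3/2)$. Hence $\lambda(P)=\sum_iw_iP(x_i)$ for every cubic $P$. By Lagrange interpolation, for $\{i,j,m\}=\{1,2,3\}$,

$$
w_i=\frac{57\left(x_j-\frac{31}{57}\right)\left(x_m-\frac{31}{57}\right)+42-\frac{961}{57}}{(x_i-x_j)(x_i-x_m)}.
$$

The numerators are positive, so the weights have signs $+,-,+$.

We now replace these point masses by smooth bumps. Let $\phi$ be a smooth probability density supported on $[-1,1]$. Let $\chi\ge0$ be smooth, with $\chi=0$ on $(-\infty,-1]$ and $\chi=1$ on $[0,\infty)$. On $[0,2]$ set

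$$
g(s)=\sum_{i=1}^3\frac{w_i}{\epsilon}\,\phi\!\left(\frac{s-3/2+x_i}{\epsilon}\right)+\chi\!\left(\frac{s-3/2}{\epsilon}\right)\frac{G_0^{(4)}(s)}6 .
$$

After rescaling the variable in each term, the four moments in (C.2) extend smoothly to $\epsilon=0$, where they equal $\sum_iw_ix_i^j$. There, their Jacobian with respect to $(w_1,w_2,w_3,x_3)$ is $w_3$ times a confluent Vandermonde determinant, and so is nonzero. By the implicit function theorem, for small $\epsilon>0$ a small adjustment of these four parameters makes (C.2) exact.

Fix such an $\epsilon$, small enough that the four terms have disjoint supports that avoid $0$. Extend $g$ smoothly and positively to $[2,T]$. Then $g$ vanishes near $0$, has sign pattern $+,-,+$, is positive on $[3/2,T]$, and gives $G=G_0$ on $[3/2,2]$.

**Step 3: the ripples.** Let $\varphi$ be smooth with compact support in $(3/2,2)$, and put $g_\varphi=g+(G_0\varphi)^{(4)}/6$. If $\varphi$ and its first four derivatives are uniformly small, $g_\varphi$ has the same signs as $g$. For small $\kappa>0$, the rate

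$$
\alpha(s)=1+\kappa\int_0^s\frac{g_\varphi(u)}{u}\,du \tag{C.3}
$$

is then positive and smooth, with exactly two trend changes. Its function $G$ equals $\kappa G_0(1+\varphi)$ on $[3/2,2]$. By (C.1),

$$
D_1(t)=\frac{\kappa\,\rho\,G_0(r)}{12\,v(r)}\,\varphi'(r),\qquad r=t+1\in[3/2,2]. \tag{C.4}
$$

Take $\varphi$ to be a sum of infinitely many bumps with disjoint supports, whose heights decrease fast enough for the sum to be smooth and small. Then $S(1)=\infty$.

### C.2. Part (ii)

The function $F(z)=\int uK(u)e^{zu}\,du$ is entire, odd, of exponential type and bounded on the imaginary axis. It does not vanish at any real $z\ne0$.

If $F$ had finitely many zeros, Hadamard's factorization theorem would give $F(z)=P(z)e^{cz}$ with $P$ a polynomial. Oddness would force $c=0$, and boundedness on the imaginary axis would force $P$ to be constant, hence zero. This is impossible, so $F$ has a zero $z_0$ with $\operatorname{Im}z_0\neq0$.

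Let $f(s)=\operatorname{Re}e^{z_0(s-T/2)}$. The zeros of $f'$ are simple and spaced $\pi/|\operatorname{Im}z_0|$ apart. Choose $\delta\in(0,1)$ so that $I=[T/2-1-\delta,\,T/2+1+\delta]$ lies in $(0,T)$ and $f'\ne0$ at its endpoints. Then $f'$ has at most $k_K=1+\lfloor4|\operatorname{Im}z_0|/\pi\rfloor$ zeros in $I$.

Choose a large real $\omega$ with $F(i\omega)\ne0$, and on $I$ put

$$
\alpha(s)=c+f(s)+\epsilon\cos\omega s.
$$

For small $\epsilon>0$, the derivative $\alpha'$ has the same number of zeros in $I$ as $f'$. Continue $\alpha$ smoothly and monotonically on each side of $I$, and choose $c$ to make it positive. By the first equality in (B.3), for $|t-T/2|\le\delta$,

$$
D_1(t)=\epsilon\,\mu_2^{-1}\operatorname{Re}\{F(i\omega)e^{i\omega t}\}.
$$

This has at least $J$ sign changes when $\omega$ is large.

For the Epanechnikov kernel, $F(i\omega)$ is a constant multiple of $\int_0^1(u-u^3)\sin\omega u\,du$. The integral is positive at $\omega=\pi$ and equals $-6/(2\pi)^3$ at $\omega=2\pi$. We may therefore take $z_0=i\omega_0$ with $\pi<\omega_0<2\pi$. For small $\delta$, the derivative $f'$ then has exactly three zeros in $I$. ∎

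## Appendix D. PROOF OF THEOREM 4

Constants in this appendix may depend on $h,T,q,k,A$, but not on $n$ or on $\alpha\in\mathcal A$.

**Step 1: the noise.** The function $W=nW_h$ does not depend on $n$. For $t$ in each of the regions $[0,h]$, $[h,T-h]$ and $[T-h,T]$,

$$
W(t,s)=P(t,s)\,\mathbf 1\{|s-t|<h\},
$$

where $P$ is a cubic in $s$ with coefficients smooth in $t$, and $P(t,t\pm h)=0$. Thus $W$ is Lipschitz in $t$. Moreover $W$, $W^2$ and $\partial_tW$, as functions of $s$, have uniformly bounded supremum and total variation.

Let $M(s)=N(s)-n\int_0^s\alpha$ and $M^*=\sup_s|M(s)|$. Doob's inequality gives $E(M^*)^2\le4nAT$. By integration by parts, the error $e_n=\widehat\alpha_h'-D_h$ satisfies

$$
\sup_t|e_n(t)|+\operatorname{Lip}(e_n)+\sup_t\left|n\widehat V_h(t)-\int_0^TW(t,s)^2\alpha(s)\,ds\right|\le \frac{C_0M^*}{n}, \tag{D.1}
$$

where $\operatorname{Lip}$ denotes the Lipschitz constant.

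The integral in (D.1) is bounded above. It is also bounded away from zero, by the Cauchy–Schwarz inequality and the identity $\int_0^T W(t,s)(s-t)\,ds=1$. The event $\mathcal E_n=\{M^*\le n^{3/5}\}$ has probability tending to one uniformly on $\mathcal A$. On this event, for large $n$,

$$
c_1n^{-1/2}\le q\,\widehat V_h(t)^{1/2}\le c_2n^{-1/2}\qquad\text{for all }t. \tag{D.2}
$$

**Step 2: the upper bound.** In the middle region, differentiating twice and using $P(t,t\pm h)=0$ gives

$$
D_h''(t)=\int_{t-h}^{t+h}P_{tt}(t,s)\,\alpha(s)\,ds+P_t(t,t+h)\,\alpha(t+h)-P_t(t,t-h)\,\alpha(t-h).
$$

In each outer region, one limit of integration is fixed and its boundary term is absent. The total variation of $\alpha$ is at most $(k+1)A$. Hence $D_h''$ is continuous in each region, and its three total variations add up to at most a constant $V$.

Work on $\mathcal E_n$ and put $\tau=c_1n^{-1/2}/2$. By (D.1), the three regions can be cut into $O(n^{1/10})$ cells on each of which $e_n$ varies by at most $\tau$. Take any points with alternating nonzero colours and group them into disjoint consecutive quadruples. All but $O(n^{1/10})$ quadruples lie within one cell.

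Consider such a quadruple $s_0<\cdots<s_3$. Let $\ell=s_3-s_0$, and let $V_*$ be the variation of $D_h''$ on $[s_0,s_3]$. By (D.2), the function $D_h+e_n(s_0)$ alternates in sign at these four points, with modulus at least $\tau$. Its third divided difference therefore has modulus at least $\tau/\ell^3$.

That divided difference is also the difference of two second divided differences, divided by $\ell$. Each of the latter is a value of $D_h''/2$ on $[s_0,s_3]$, so the modulus is at most $V_*/\ell$. Thus $\tau^{1/3}\le\ell^{2/3}V_*^{1/3}$.

Summing over the quadruples and applying Hölder's inequality bounds their number by $T^{2/3}(V/\tau)^{1/3}=O(n^{1/6})$. This proves (i).

**Step 3: the lower bound.** Rescale time so that $h=1$, which changes $n$ by a constant factor. Let $\chi_1$ be smooth, compactly supported in $(3/2,2)$ and equal to one on $[1.6,1.9]$. For $\omega\ge1$, use the rate (C.3) with

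$$
\varphi(r)=\kappa_1\,\omega^{-4}\chi_1(r)\sin\omega r.
$$

This function and its first four derivatives are $O(\kappa_1)$, uniformly in $\omega$. So there are fixed $\kappa_1,\kappa>0$ for which all these rates lie in $\mathcal A$ and have exactly two trend changes. By (C.4), $D_1$ alternates in sign at $0.3\,\omega/\pi-1$ or more points, with modulus at least $c_3\omega^{-3}$ at each.

By (D.1) and Chebyshev's inequality, there is a constant $B>c_2$, depending on $\varepsilon$, such that

$$
\Pr\nolimits_\alpha\left\{\sup_t|e_n(t)|\ge(B-c_2)n^{-1/2}\right\}\le\varepsilon\qquad\text{for all }n\text{ and all }\alpha\in\mathcal A.
$$

Take $\omega=(c_3n^{1/2}/B)^{1/3}$, so that $c_3\omega^{-3}=Bn^{-1/2}$. By (D.2), with probability at least $1-\varepsilon-o(1)$, all the alternation points are significant and have the sign of $D_1$. Their number is at least a constant times $n^{1/6}$, which proves (ii). ∎
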